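\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf The Price of Linearity in Linear Quadratic Control\\
with Fixed Terminal States\\ and Integral Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
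A completely controllable linear system is to be steered between prescribed end-points while
a quadratic cost and $k$ convex integral quadratic constraints stay below given levels.
The known Riccati feedback solution is in general nonlinear in the end-points, because its
Lagrange multiplier depends on them. We find the least factor by which the $k+1$ levels must
be raised, in the worst case over all systems, so that one linear law serves all end-points
that can be served at the original levels. The factor is $4/3$ for $k=1$, $9/5$ for $k=2$,
and $(1+\sqrt{k+1})^2/4$ for every $k\ge3$. For $k\ge3$ it is guaranteed by a single Riccati
feedback, with weights given by Bryson's rule. For $k=1,2$ no rule for choosing a fixed
multiplier guarantees it; for $k=1$ an arcsine average of Riccati controls does.
If one may choose among $M$ linear laws after seeing the end-points, the worst-case factor
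is of order $1+k/\log(2M)$. For a single law, a one-dimensional state and $k\ge2$,
it is exactly $16/9$.

\medskip
\noindent{\bf Key words.} linear quadratic optimal control, integral quadratic constraint,
Riccati equation, linear feedback, Bryson's rule, projection constant

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49N35, 93B52, 46B20

\section{Introduction}

Much of the appeal of linear quadratic (LQ) theory comes from the fact that one linear
feedback, computed in advance, is optimal for all boundary data. Integral quadratic
constraints destroy this property, although Riccati equations still solve the problem.
This paper measures how much is lost by insisting on one linear law.

Consider the system
\begin{equation}\label{state}
\dot X(s)=A(s)X(s)+B(s)u(s),\quad s\in[0,T],\qquad X(0)=x .
\end{equation}
For a pair of end-points $z=(x,y)\in\R^n\times\R^n$, let $\cU(z)$ be the set of controls
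$u\in L^2(0,T;\R^m)$ for which $X(T)=y$, and put
$$J_i(z;u)=\int_0^T\big[\langle Q_i(s)X(s),X(s)\rangle+\langle R_i(s)u(s),u(s)\rangle\big]ds,
\qquad i=0,1,\ldots,k,$$
where $k\ge1$ and the weights are positive semi-definite. Given $c_1,\ldots,c_k>0$,
Sun \cite{Sun} studied the following problem.

\medskip
{\bf Problem (CLQ).} Minimize $J_0(z;u)$ over $u\in\cU(z)$, subject to $J_i(z;u)\le c_i$
for $i=1,\ldots,k$.
\medskip

Under strict feasibility, he represented the optimal control as a feedback of the current
state and the target, by means of a Riccati equation with infinite terminal value.
The formula is linear in the state and the target, but its gains contain a multiplier
$\lambda^*\in\R^k$ that has to be recomputed for each $z$. To compare this solution with
linear ones, fix a level $c_0>0$ for the cost as well, and let
$$\cD=\big\{z:\ \text{some }u\in\cU(z)\text{ satisfies }J_i(z;u)\le c_i
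\text{ for }i=0,\ldots,k\big\}.$$
A {\it linear law} is a linear map $L:\R^{2n}\to L^2(0,T;\R^m)$ with $Lz\in\cU(z)$ for all $z$.
Every linear feedback of the state and the target, static or dynamic, that reaches all targets
with finite energy defines such a map. The {\it overrun} of $L$ is
$$\rho(L)=\sup_{z\in\cD}\ \max_{0\le i\le k}\ \frac{J_i(z;Lz)}{c_i}.$$

\medskip
{\bf Problem (L).} Find the least number $\kappa_k$ such that every problem with $k$
constraints admits a linear law with $\rho(L)\le\kappa_k$, and find such a law.
\medskip

LQ problems with integral quadratic constraints were treated by duality in \cite{LLTM,LZ},
and with fixed terminal states in \cite{Sun}. In these works the boundary data are fixed
before the multiplier is chosen. In practice one often avoids the multiplier by dividing
each quantity by its largest acceptable value, a heuristic known as Bryson's rule \cite{BH}.
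Here this means minimizing $\sum_iJ_i/c_i$, which has the obvious guarantee $\rho\le k+1$.

The loss caused by linear rules has been studied in neighboring settings.
Bertsimas and Goyal \cite{BG} estimated its order of growth for two-stage linear programs,
and Hadjiyiannis, Goulart, and Kuhn \cite{HGK} gave computable bounds for individual robust
control problems. In estimation, linear methods are optimal under two quadratic bounds
\cite{MM} and nearly optimal on intersections of ellipsoids \cite{JN}. In those two works
the error is measured by one Hilbert norm, whereas Problem (L) measures the result by all
$k+1$ functionals.

The closest mathematical results concern projection constants. K\"onig, Lewis, and Lin
\cite{KLL} proved that a subspace of $\ell_\infty^{k+1}$ of relative dimension $p$ is the
range of a projection of norm at most $p+\sqrt{kp(1-p)}$. This bound is attained precisely
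when a corresponding equiangular tight frame exists; see also \cite{DL}. Its maximum over
$p\in[0,1]$ is $(1+\sqrt{k+1})/2$. Problem (L) leads to a question of the same type, with
the $k+1$ coordinates replaced by Hilbert spaces. We know of no earlier determination of
the extremal constants in that setting.

The purpose of this paper is to solve Problem (L) for every $k$. We prove that
\begin{equation}\label{kappa}
\kappa_1=\frac43,\qquad \kappa_2=\frac95,\qquad
\kappa_k=\frac{(1+\sqrt{k+1})^2}{4}\quad(k\ge3).
\end{equation}
For $k\ge3$, an elementary reflection argument shows that Bryson's rule achieves this bound,
and the work lies in proving that no linear law does better in the worst case.
For $k=1,2$ it is the upper bound that needs a new construction, since all Riccati feedbacks
may fail. We replace the scalar multipliers by operators, found by a variational argument
modeled on Lewis's change of density \cite{Lewis}. We also show that a choice among $M$
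linear laws improves the worst case only by a factor of order $\log(2M)$.

Section 2 fixes the assumptions, and Section 3 states the results. Section 4 relates linear
laws to projections in sums of Hilbert spaces. The laws are constructed in Section 5 and
shown to be optimal in Section 6. Section 7 treats finite families of laws and the role of
the state dimension. Examples follow in Section 8.

\section{Preliminaries}

All spaces are real. We write $K=k+1$ and index the coordinates of $\R^K$ by $0,\ldots,k$.
The standard basis vectors are $e_i$, and $\one=(1,\ldots,1)^\top$. Hilbert norms are denoted
by $|\cdot|$ and the Frobenius norm by $|\cdot|_F$. As in \cite{Sun}, we assume the following.

\medskip
{\bf (H1)} $A\in L^1$, $B\in L^2$, $Q_i\in L^1$ and $R_i\in L^\infty$ on $[0,T]$.
The matrices $Q_i,R_i$ are symmetric positive semi-definite, and $R_0\ge\delta I$ a.e.\
for some $\delta>0$.

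\medskip
{\bf (H2)} The system $[A,B]$ is completely controllable: on each subinterval of $[0,T]$
of positive length, any state can be steered to any other.
\medskip

By a {\it problem} we mean data $(T,A,B,Q_i,R_i,c_i)$ satisfying (H1)--(H2), with all $c_i>0$.
Since Problem (CLQ) has a solution whenever it is feasible \cite[Theorem 2.2]{Sun},
$\cD$ is the set on which its value function is at most $c_0$. Strict feasibility is never
needed below.

For $\lambda\in[0,\infty)^k$ put $Q_\lambda=Q_0+\sum_{i\ge1}\lambda_iQ_i$ and
$R_\lambda=R_0+\sum_{i\ge1}\lambda_iR_i$. The functional $J_0+\sum_{i\ge1}\lambda_iJ_i$ has a
unique minimizer $L_\lambda z$ on $\cU(z)$, and it is linear in $z$. We call $L_\lambda$ a
{\it Riccati law}. By \cite[Theorem 3.1 and Section 6]{Sun}, it is generated by the feedback
\begin{equation}\label{feedback}
u(s)=-R_\lambda(s)^{-1}B(s)^\top\big[P_\lambda(s)X(s)-\Xi_\lambda(s)y\big],\qquad s\in[0,T),
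\end{equation}
where the matrix function $\Xi_\lambda$ does not depend on $z$, and $P_\lambda$ is the
unique solution of
$$\dot P+PA+A^\top P+Q_\lambda-PBR_\lambda^{-1}B^\top P=0$$
whose least eigenvalue tends to infinity as $s\to T$. Our proofs use only the minimizing
property of $L_\lambda$.

For linear laws $L^1,\ldots,L^M$, among which one may choose after seeing $z$, define
$$\rho(L^1,\ldots,L^M)=\sup_{z\in\cD}\ \min_{1\le a\le M}\ \max_{0\le i\le k}\
\frac{J_i(z;L^az)}{c_i}.$$
This number is at least $1$. Indeed, $\inf_{u\in\cU(z)}\max_iJ_i(z;u)/c_i$ is homogeneous of
degree two in $z$, and it is positive at $z=(0,y)$ when $y\ne0$.

Finally, let $\Lambda_d$ be the least number such that every subspace of dimension at most
$d$ of a Banach space is the range of a projection of norm at most $\Lambda_d$.
Kadec and Snobar \cite{KS} proved $\Lambda_d\le\sqrt d$. Chalmers and Lewicki \cite{CL}
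proved Gr\"unbaum's conjecture $\Lambda_2=4/3$; a short proof is in \cite{DL}.
These facts are used only for Theorem \ref{thm:4}.

\section{Main results}

From now on $\kappa_k$ denotes the number in \eqref{kappa}. The first theorem solves
Problem (L).

\begin{theorem}\label{thm:1}
Let $k\ge1$.
\begin{enumerate}
\item[\rm(i)] Under {\rm(H1)--(H2)} there is a linear law $L$ with $\rho(L)\le\kappa_k$.
\item[\rm(ii)] For each $\kappa<\kappa_k$ there is a problem with constant coefficients
in which every linear law has $\rho(L)>\kappa$.
\item[\rm(iii)] For each $\kappa<\kappa_k$ there is $n_0=n_0(k,\kappa)$ with the following
property. Every system $[A,B]$ as in {\rm(H1)--(H2)} with $n\ge n_0$ admits time-varying
weights satisfying {\rm(H1)}, and levels $c_i$, for which every linear law has
$\rho(L)>\kappa$. For $k\le3$ one can take $n_0=2k+2$.
\end{enumerate}
\end{theorem}

Part (iii) applies in particular to single-input systems. The next theorem describes what
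the feedbacks \eqref{feedback} achieve.

\begin{theorem}\label{thm:2}
Let $k\ge1$.
\begin{enumerate}
\item[\rm(i)] Under {\rm(H1)--(H2)}, the Riccati law with $\lambda_i=c_0/c_i$ has overrun
at most $(1+\sqrt{k+1})^2/4$.
\item[\rm(ii)] For each $\kappa<(1+\sqrt{k+1})^2/4$ there is a problem with constant
coefficients in which $\rho(L_\lambda)>\kappa$ for all $\lambda\in[0,\infty)^k$.
\item[\rm(iii)] Let {\rm(H1)--(H2)} hold with $k=1$. For $\gamma>0$ define the linear law
$$\bar L_\gamma=\frac2\pi\int_0^{\pi/2}L_{\gamma\sin^2\varphi}\,d\varphi .$$
Then for all $z$ and all $u\in\cU(z)$,
\begin{equation}\label{arcsine}
J_0(z;\bar L_\gamma z)\le J_0(z;u)+\frac\gamma9J_1(z;u),\qquad
J_1(z;\bar L_\gamma z)\le J_1(z;u)+\frac1\gamma J_0(z;u).
\end{equation}
In particular, $\rho(\bar L_\gamma)\le4/3$ for $\gamma=3c_0/c_1$.
\end{enumerate}
\end{theorem}

The worst-case overruns therefore compare as follows.
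$$\begin{array}{l|ccccc}
k&1&2&3&4&8\\ \hline
\text{best linear law}&4/3&9/5&9/4&2.618\ldots&4\\
\text{best Riccati law}&1.457\ldots&1.866\ldots&9/4&2.618\ldots&4
\end{array}$$
In the worst case, Bryson's rule is optimal among Riccati laws for every $k$, and among all
linear laws exactly when $k\ge3$.

One may also store several laws and select one according to the end-points. The resulting
worst-case overrun is of order $1+k/\log(2M)$.

\begin{theorem}\label{thm:3}
Let $k,M\ge1$ and $\ell=\lfloor\log_2M\rfloor+1$.
\begin{enumerate}
\item[\rm(i)] Under {\rm(H1)--(H2)} there are Riccati laws $L^1,\ldots,L^M$, whose
multipliers depend only on $M$ and $c_0,\ldots,c_k$, such that
$\rho(L^1,\ldots,L^M)\le4\lceil2(k+1)/\ell\rceil$.
\item[\rm(ii)] For each $\kappa<k/(8\ell)$ there is a problem with constant coefficients in
which any $M$ linear laws have $\rho(L^1,\ldots,L^M)>\kappa$.
\end{enumerate}
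\end{theorem}

Thus an overrun bounded independently of $k$ requires, in the worst case, exponentially many
laws, and exponentially many suffice. In these lower bounds the state dimension is
unrestricted. For a fixed dimension, the overrun stays bounded as $k$ grows.

\begin{theorem}\label{thm:4}
Under {\rm(H1)--(H2)} there is a linear law with $\rho(L)\le\Lambda_{2n}^2\le2n$.
In particular, for $n=1$ there is one with $\rho(L)\le16/9$. Conversely, let $k\ge2$ and
$\kappa<16/9$. Every system as in {\rm(H1)--(H2)} with $n=1$ admits time-varying weights
satisfying {\rm(H1)}, and levels $c_i$, for which every linear law has $\rho(L)>\kappa$.
\end{theorem}

\begin{remark}
The level $c_0$ cannot be replaced by the optimal cost at each $z$. Take
$\dot X=u_1+u_2$ on $[0,1]$, $x=0$, $J_0=\int(\delta u_1^2+u_2^2)$, $J_1=\int u_1^2$ and
$c_1=1$. Every $y$ is feasible, so a linear law that keeps $J_1$ bounded on the feasible
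set has $u_1=0$. Its cost is at least $y^2$, while the optimal cost is at most $\delta y^2$
for $|y|\le1$.
\end{remark}

\section{Approach by projections}

\begin{definition}
A {\it configuration} is an orthogonal sum $\cH=H_0\oplus\cdots\oplus H_k$ of Hilbert spaces
together with a closed subspace $\cN$. A {\it selection} is a bounded linear operator $G$ on
$\cH$ such that $G\cN=\{0\}$ and $v-Gv\in\cN$ for all $v$. We write
$$\|v\|_\infty=\max_i|v_i|,\qquad \|G\|_\infty=\sup_{\|v\|_\infty\le1}\|Gv\|_\infty,\qquad
\sigma(\cH,\cN)=\inf_G\|G\|_\infty .$$
\end{definition}

A selection is just a projection with kernel $\cN$. We denote by $E_i$ and $\Pi$ the
orthogonal projections onto $H_i$ and $\cN^\perp$. For $\theta\in(0,\infty)^K$, let $G_\theta$
be the selection that sends $v$ to the minimizer of $\sum_i\theta_i|w_i|^2$ over $w\in v+\cN$.

Every problem has an associated configuration. Take $H_i=L^2(0,T;\R^{n+m})$ and set
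$$\cT(x,u)=\Big(c_i^{-1/2}\big(Q_i^{1/2}X,\ R_i^{1/2}u\big)\Big)_{i=0}^k,\qquad
\cN=\{\cT(0,h):h\in\cU(0)\},$$
where $X$ solves \eqref{state}. By (H1), $\cT$ is bounded and $h\mapsto\cT(0,h)$ is bounded
below, so $\cN$ is closed. For $u\in\cU(z)$ we have $|\cT(x,u)_i|^2=J_i(z;u)/c_i$.

\begin{lemma}\label{lem:law}
For each selection $G$ of this configuration there is a linear law $L$ such that
\begin{equation}\label{LG}
\cT(x,Lz)=G\,\cT(x,u)\qquad\text{for all }z=(x,y)\text{ and }u\in\cU(z).
\end{equation}
In particular, $\rho(L)\le\|G\|_\infty^2$.
\end{lemma}

\begin{proof}
Start from the Riccati law $L_0$. There is a unique $h(z)\in\cU(0)$ with
$\cT(0,h(z))=(G-I)\cT(x,L_0z)$, and it is linear in $z$. Put $Lz=L_0z+h(z)$.
For $u\in\cU(z)$ the difference $\cT(x,u)-\cT(x,L_0z)$ lies in $\cN$, which gives \eqref{LG}.
If $z\in\cD$, we can choose $u$ with $\|\cT(x,u)\|_\infty\le1$.
\end{proof}

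The next two lemmas go in the opposite direction.

\begin{lemma}\label{lem:const}
Let $(\cH,\cN)$ be a finite-dimensional configuration with $\cN\ne\cH$, and let $\eps>0$.
There is a problem with constant coefficients in which each linear law $L$ determines a
selection $G_L$ such that, for all linear laws $L^1,\ldots,L^M$,
$$\sup_{\|v\|_\infty\le1}\min_a\|G_{L^a}v\|_\infty^2\le(1+K\eps)\,\rho(L^1,\ldots,L^M).$$
If $L$ is a Riccati law, then $G_L=G_\theta$ for some $\theta\in(0,\infty)^K$.
\end{lemma}

\begin{proof}
Use $\cH$ as the control space and $\cN^\perp$ as the state space, with
$$T=1,\quad A=0,\quad B=\Pi,\quad Q_i=0,\quad R_i=E_i+\eps I,\quad c_i=1+K\eps.$$
For $v\in\cH$ let $z=(0,\Pi v)$ and $G_Lv=\int_0^1(Lz)(s)\,ds$. Then $G_L$ vanishes on $\cN$
and $\Pi G_Lv=\Pi v$, so $G_L$ is a selection. If $\|v\|_\infty\le1$, the constant control
$v$ shows that $z\in\cD$. Jensen's inequality gives $|(G_Lv)_i|^2\le J_i(z;Lz)$, and the
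estimate follows. Finally, $R_\lambda=\sum_i\theta_iE_i$ with all $\theta_i>0$. By Jensen's
inequality again, $L_\lambda z$ is the constant control $G_\theta v$.
\end{proof}

\begin{lemma}\label{lem:any}
Let $(\cH,\cN)$ be a finite-dimensional configuration with $\{0\}\ne\cN\ne\cH$, and let
$\eps\in(0,1)$. Every system as in {\rm(H1)--(H2)} with $n\ge\dim\cH$ admits weights
satisfying {\rm(H1)}, and levels, such that every linear law obeys
$$\sigma(\cH,\cN)^2\le(1+2\sqrt\eps)^2(1+2K\eps)\,\rho(L).$$
\end{lemma}

\begin{proof}
Adding the same orthogonal summand to $H_0$ and to $\cN$ does not decrease $\sigma$, because
a selection of the larger configuration compresses to one of the smaller. So we may assume
$\dim\cH=n$. Let $d=\dim\cN$. After a change of state variable by the fundamental matrix of
$A$, we may also assume $A=0$.

For a bounded, uniformly positive weight $R$ and an interval $\Delta$, let
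$\Gamma_\Delta=\int_\Delta BR^{-1}B^\top ds$, and call $\int_\Delta\langle Ru,u\rangle ds$
the energy spent on $\Delta$. A displacement $h$ of the state can be produced on $\Delta$
with energy $\langle\Gamma_\Delta^{-1}h,h\rangle$. Conversely, by the Cauchy--Schwarz
inequality, a displacement $h$ produced on a subinterval of $\Delta$ with energy at most
$q$ satisfies
\begin{equation}\label{CS}
\langle h,f\rangle^2\le q\,\langle\Gamma_\Delta f,f\rangle,\qquad f\in\R^n .
\end{equation}

Fix $0<t_1<t_2<T$, and let $b_1,\ldots,b_m$ be the columns of $B$. By (H2), the vectors
$b_j(s)$ span $\R^n$ when $s$ runs over the common Lebesgue points in $(0,t_1)$ of the
functions $b_jb_j^\top$. Choose $d$ independent ones, $b_{j_a}(s_a)$, and on $[0,t_1]$ put
$$R(s)^{-1}=\delta I+\delta^{-1}\sum_{a=1}^d\chi_{[s_a,s_a+\delta]}(s)\,e_{j_a}e_{j_a}^\top,$$
where $\chi$ denotes an indicator function. As $\delta\to0$, $\Gamma_{[0,t_1]}$ tends to a
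matrix of rank $d$. Taking $\delta$ small and multiplying $R$ by a constant, we arrange that
$d$ eigenvalues of $\Gamma_{[0,t_1]}$ are at least $1/\eps$ and the others at most $\eps$.
Identify $\cH$ isometrically with $\R^n$ so that $\cN$ is the spectral subspace of the $d$
large eigenvalues. On the other two intervals take for $R$ multiples of the identity such
that $\Gamma_{[t_1,t_2]}\le\eps I$ and $\Gamma_{[t_2,T]}\ge\eps^{-1}I$. Set
$$R_i=R,\qquad Q_i=(t_2-t_1)^{-1}\chi_{[t_1,t_2]}E_i,\qquad c_i=c:=1+2K\eps .$$

For $v\in\cH$ let $z=(\Pi v,0)$. If $\|v\|_\infty\le1$, then $z\in\cD$: move from $\Pi v$ to
$v$ on $[0,t_1]$, rest until $t_2$, and move to $0$. The total energy is at most
$2\eps|v|^2\le2K\eps$.

Given a linear law $L$ with finite overrun, let $X$ be the trajectory of $Lz$ and put
$Gv=\Pi v+(I-\Pi)X(t_1)$. This defines a selection. Let $\|v\|_\infty\le1$ and
$q=c\rho(L)$, so that $J_i(z;Lz)\le q$ for all $i$. By \eqref{CS},
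$$|X(s)-Gv|\le|X(s)-X(t_1)|+|\Pi(X(t_1)-X(0))|\le2\sqrt{\eps q},\qquad s\in[t_1,t_2].$$
The mean of $|E_iX|^2$ over $[t_1,t_2]$ is at most $q$. Hence
$|(Gv)_i|\le(1+2\sqrt\eps)\sqrt q$.
\end{proof}

\section{Construction of the linear laws}

\begin{proof}[\bf Proof of Theorem \ref{thm:2}(i)]
By \eqref{LG}, the law associated with the selection $\Pi$ minimizes $\sum_iJ_i/c_i$.
It is therefore the Riccati law with $\lambda_i=c_0/c_i$. The reflection $U=2\Pi-I$ is an
isometry of $\cH$, so
$$|(\Pi v)_i|\le\tfrac12\big(|v_i|+|Uv|\big)\le\tfrac12(1+\sqrt K)\,\|v\|_\infty .$$
Lemma \ref{lem:law} completes the proof.
\end{proof}

To do better for $k\le2$ we use operator weights. Let $N$ be a Hilbert space and
$\iota=(\iota_0,\ldots,\iota_k):N\to\cN$ an isomorphism, not necessarily isometric.
We write $S_i=\iota_i^*\iota_i$.

\begin{lemma}\label{lem:crit}
Suppose that bounded self-adjoint operators $Z_i$ on $N$ and numbers $b_i>0$ satisfy
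\begin{equation}\label{crit}
\sum_{j=0}^kZ_jS_j=I,\qquad
\frac1{b_i}\sum_{j\ne i}Z_jS_jZ_j\le2Z_i-Z_iS_iZ_i\quad(0\le i\le k).
\end{equation}
Then $Gv=v-\iota\sum_jZ_j\iota_j^*v_j$ is a selection, and
$|(Gv)_i|^2\le|v_i|^2+b_i\sum_{j\ne i}|v_j|^2$ for all $v$ and $i$.
\end{lemma}

\begin{proof}
The first condition gives $G\iota=0$, so $G$ is a selection. Fix $i$ and define
$C:\cH\to H_i$ by
$$Cw=(I-\iota_iZ_i\iota_i^*)w_i-b_i^{-1/2}\sum_{j\ne i}\iota_iZ_j\iota_j^*w_j .$$
By the second condition,
$$CC^*=I+\iota_i\Big(-2Z_i+Z_iS_iZ_i+\frac1{b_i}\sum_{j\ne i}Z_jS_jZ_j\Big)\iota_i^*\le I .$$
Thus $C$ is a contraction. Apply it to $w_i=v_i$ and $w_j=b_i^{1/2}v_j$ for $j\ne i$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:2}(iii)]
The levels do not appear in \eqref{arcsine}, so we form the configuration with $c_0=c_1=1$.
Let $N$ be $\cN$ with the norm $|v_0|$, which is equivalent to $|v|$ by (H1), and let
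$\iota$ be the identity map. Then $S_0=I$. Write $S=S_1$. By the normal equations,
$L_\lambda$ corresponds through \eqref{LG} to the selection
$$v\mapsto v-\iota(I+\lambda S)^{-1}(\iota_0^*v_0+\lambda\iota_1^*v_1).$$
For $s\ge0$ and $w=(1+\gamma s)^{-1/2}$ we have
$$\frac2\pi\int_0^{\pi/2}\frac{d\varphi}{1+\gamma s\sin^2\varphi}=w,\qquad
\frac2\pi\int_0^{\pi/2}\frac{\gamma\sin^2\varphi\,d\varphi}{1+\gamma s\sin^2\varphi}
=\frac{\gamma w^2}{1+w}.$$
Hence $\bar L_\gamma$ corresponds to the operator $G$ of Lemma \ref{lem:crit} with
$$Z_0=W:=(I+\gamma S)^{-1/2},\qquad Z_1=\gamma W^2(I+W)^{-1}.$$
Since $Z_1S=I-W$, the first condition in \eqref{crit} holds. For $i=1$ and $b_1=1/\gamma$,
both sides of the second condition equal $\gamma W^2$. For $i=0$ and $b_0=\gamma/9$,
the spectral theorem reduces it to
$$\frac{9w^2(1-w)}{1+w}\le w(2-w),\qquad 0<w\le1,$$
which is equivalent to $2(1-2w)^2\ge0$. Lemma \ref{lem:crit} and \eqref{LG} now give
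\eqref{arcsine}.
\end{proof}

For $k\ge2$ the operators $S_i$ cannot in general be made to commute. The following choice
of $\iota$, in the spirit of \cite{Lewis}, takes the place of simultaneous diagonalization.

\begin{lemma}\label{lem:pos}
Let $1\le d=\dim\cN<\infty$ and $\beta>0$, and put $g(s)=(1+\sqrt{1+\beta s})^{-1}$.
There is an isomorphism $\iota:\R^d\to\cN$ such that $\sum_ig(S_i)S_i=I$.
\end{lemma}

\begin{proof}
Let $\psi(s)=\int_0^sg(r)\,dr$. This function is smooth near $[0,\infty)$, increasing, and
of order $\sqrt s$ at infinity. On the set of isomorphisms $\iota:\R^d\to\cN$ consider
$$f(\iota)=\sum_i\tr\psi(\iota_i^*\iota_i)-\log\det(\iota^*\iota).$$
In terms of the operator norm, $f(\iota)\ge\psi(\|\iota\|^2/K)-2d\log\|\iota\|$.
Also $f(\iota)\ge-\log\det(\iota^*\iota)$. So on a sublevel set $\|\iota\|$ is bounded and
$\det(\iota^*\iota)$ is bounded away from zero. Hence $f$ has a minimizer $\iota$.
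For every symmetric matrix $Y$,
$$0=\frac{d}{d\tau}f\big(\iota(I+\tau Y)\big)\Big|_{\tau=0}
=2\tr\Big[\Big(\sum_ig(S_i)S_i-I\Big)Y\Big].$$
The matrix in parentheses is symmetric, so it vanishes.
\end{proof}

\begin{proposition}\label{prop:up}
Every configuration has a selection $G$ such that
\begin{equation}\label{up}
|(Gv)_i|^2\le|v_i|^2+\frac{k}{2k+1}\sum_{j\ne i}|v_j|^2,\qquad v\in\cH,\quad0\le i\le k .
\end{equation}
\end{proposition}

\begin{proof}
If $\cN=\{0\}$, take $G=I$. Next let $1\le\dim\cN<\infty$. Put $\beta=K/k$ and $b=k/(2k+1)$,
so that $1/b=1+\beta$. Take $\iota$ from Lemma \ref{lem:pos} and set $Z_i=g(S_i)$.
Then $Z_i>0$ and $\sum_iZ_iS_i=I$. The identity $1/g(s)=2+\beta sg(s)$ gives
\begin{equation}\label{are}
Z_i^{-1}=2I+\beta Z_iS_i,\qquad 2Z_i+\beta Z_iS_iZ_i=I .
\end{equation}
Summing the first identity, we get $\sum_iZ_i^{-1}=(2K+\beta)I$. The arithmetic--harmonic
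mean inequality for positive definite matrices therefore yields
$$\sum_iZ_i\ge K^2\Big(\sum_iZ_i^{-1}\Big)^{-1}=\frac{K^2}{2K+\beta}\,I .$$
Summing the second identity in \eqref{are}, we conclude that
$$\sum_jZ_jS_jZ_j=\frac1\beta\Big(KI-2\sum_jZ_j\Big)\le\frac{K}{2K+\beta}\,I=bI .$$
Consequently,
$$\frac1b\sum_{j\ne i}Z_jS_jZ_j\le I-(1+\beta)Z_iS_iZ_i=2Z_i-Z_iS_iZ_i,$$
and Lemma \ref{lem:crit} gives \eqref{up}.

In general, choose for each finite-dimensional subspace $F\subseteq\cN$ a selection $G^F$
of $(\cH,F)$ satisfying \eqref{up}. Ordered by inclusion, these operators form a bounded net,
so a subnet converges in the weak operator topology to some $G$. Each $h\in\cN$ is eventually
annihilated by $G^F$, so $G\cN=\{0\}$. Since $\cN$ is weakly closed, $v-Gv\in\cN$.
Inequality \eqref{up} passes to the limit by weak lower semicontinuity of the norm.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:1}(i)]
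Proposition \ref{prop:up} and Lemma \ref{lem:law} give a law with
$\rho(L)\le1+k^2/(2k+1)$. This is $4/3$ for $k=1$ and $9/5$ for $k=2$.
For $k\ge3$ use Theorem \ref{thm:2}(i).
\end{proof}

\section{Optimality of the constants}

We need different configurations for $k\le3$ and for $k\ge4$.

\begin{lemma}\label{lem:small}
For $k\le3$ there is a configuration with $\dim\cH=2K$, $\dim\cN=1$ and
$\sigma(\cH,\cN)^2\ge\kappa_k$.
\end{lemma}

\begin{proof}
Let $\cH=\R^K\times\R^K$, the $i$th block of $(a,b)$ being $(a_i,b_i)$, and let
$\cN=\R(\one,0)$. Every selection has the form $G(a,b)=(a-f(a,b)\one,\,b)$, where $f$ is
linear and $f(\one,0)=1$. Choose $i$ with $f(e_i,0)\le1/K$. For $\xi\in[0,1]$ put
$$a=(1+\xi)e_i-\one,\qquad b=\pm\sqrt{1-\xi^2}\,e_i,$$
with the sign chosen so that $f(0,b)\le0$. Then $\|(a,b)\|_\infty=1$ and
$f(a,b)\le(1+\xi)/K-1$. Looking at the $i$th block, we obtain
$$\|G\|_\infty^2\ge\frac{k^2}{K^2}(1+\xi)^2+1-\xi^2 .$$
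For $k=1,2,3$, the choices $\xi=1/3,\ 4/5,\ 1$ give $4/3,\ 9/5,\ 9/4$, respectively.
\end{proof}

Call $\alpha>1$ {\it admissible} if $F_0+\cdots+F_k=\alpha I$ for some orthogonal projections
$F_i$ on a nonzero Euclidean space. Such families are known as tight fusion frames. Given one,
let $\cH^\circ=\bigoplus_i\operatorname{ran}F_i$, with coordinate projections $E_i$.
The map $h\mapsto\alpha^{-1/2}(F_ih)_i$ is an isometry into $\cH^\circ$. The orthogonal
projection $\Pi$ onto the complement of its range satisfies
\begin{equation}\label{Pi}
(\Pi v)_i=v_i-\frac1\alpha F_i\sum_jv_j,\qquad E_i\Pi E_i=pE_i,\qquad p:=1-\frac1\alpha .
\end{equation}

\begin{lemma}\label{lem:frame}
If $\alpha$ is admissible, there is a finite-dimensional configuration with
$\{0\}\ne\cN\ne\cH$ and $\sigma(\cH,\cN)\ge p+\sqrt{kp(1-p)}$.
\end{lemma}

\begin{proof}
We use the standard averaging and trace arguments for minimal projections.
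Replace $(F_i)$ by the direct sum of all its permutations. Then $r=\tr F_i>0$ does not depend
on $i$, and $\tr(F_iF_j)$ is the same for all $i\ne j$. By \eqref{Pi},
$|E_j\Pi E_i|_F^2=\alpha^{-2}\tr(F_iF_j)$ for $j\ne i$. Moreover
$\sum_j|E_j\Pi E_i|_F^2=\tr(E_i\Pi E_i)=pr$, and the term $j=i$ equals $p^2r$. Hence
\begin{equation}\label{off}
|E_j\Pi E_i|_F^2=\frac{rp(1-p)}k,\qquad j\ne i .
\end{equation}

Let $\cH$ be the space of linear operators $V$ on $\cH^\circ$, with the Frobenius norm and
blocks $E_iV$. Let $\cN=\{V:\Pi V=0\}$. Right multiplication by an orthogonal operator $O$
preserves $\cN$ and the norm of each block. So, for any selection $G$, the Haar average
$\bar G(V)=\int G(VO)O^\top dO$ is a selection with $\|\bar G\|_\infty\le\|G\|_\infty$.
It commutes with right multiplication by orthogonal operators, and these span all operators.
Therefore $\bar G(V)=CV$ with $C=\bar G(I)$. Since $I-C$ and $I-\Pi$ belong to $\cN$, we have
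$\Pi C=\Pi$ and $C\Pi=C$. It follows that
$$\tr C=\tr(C\Pi)=\tr\Pi=Krp .$$

Put $\eta=\sqrt{k/(p(1-p))}$ and $V^i=\big(I+\eta(\Pi-pI)\big)E_i$. By \eqref{Pi} and
\eqref{off}, every block of $V^i$ has norm $\sqrt r$. Thus
$\tr(E_iCV^i)\le|E_i|_F\,|E_iCV^i|_F\le r\|G\|_\infty$. Summing over $i$ gives
$$Kr\|G\|_\infty\ge\tr\big[C\big(I+\eta(\Pi-pI)\big)\big]=Krp\big(1+\eta(1-p)\big),$$
which is the assertion.
\end{proof}

The bound of Lemma \ref{lem:frame} equals $(1+\sqrt K)/2$ when
$$\alpha=\alpha_K:=\frac{2\sqrt K}{\sqrt K-1}.$$
The next lemma belongs to the known theory of sums of projections \cite{KRS,CFMWZ}.
We include a proof, using the spectral tetris construction and the two complementation
operations described in \cite{CFMWZ}.

\begin{lemma}\label{lem:adm}
For $K\ge5$, the number $\alpha_K$ is a limit of admissible numbers.
\end{lemma}

\begin{proof}
Let $K\ge6$. Since $2<\alpha_K<4$ and zero projections are allowed, it suffices to write
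$\alpha I$ as a sum of six projections for each rational $\alpha\in[2,4]$. Choose an even
$d\ge4$ with $d\alpha\in\mathbb Z$, and index the basis of $\R^d$ modulo $d$. Put
$$f_j=j\alpha-\lfloor j\alpha\rfloor,\qquad
w_j^\pm=\sqrt{f_j/2}\;e_j\pm\sqrt{1-f_j/2}\;e_{j+1}.$$
For a fixed sign and a fixed parity of $j$, these vectors are orthonormal. The four
corresponding projections add up to the diagonal matrix with entries $2+f_j-f_{j-1}$.
Subtracting this matrix from $\alpha I$ leaves the diagonal entries
$\lfloor j\alpha\rfloor-\lfloor(j-1)\alpha\rfloor-2\in\{0,1,2\}$. The remainder is therefore
a sum of two projections.

Let $K=5$, and let $\alpha\ge2$ be admissible. By \eqref{Pi}, the operators
$p^{-1}\Pi E_i\Pi$ are orthogonal projections on $\operatorname{ran}\Pi\ne\{0\}$ with sum
$p^{-1}I$. Their complements show that $5-p^{-1}=4-1/(\alpha-1)$ is admissible. Starting from
$\alpha=2$, the iterates of this map increase to its fixed point $(5+\sqrt5)/2=\alpha_5$.
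\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:1}(ii) and (iii)]
By Lemmas \ref{lem:small}--\ref{lem:adm}, there is a finite-dimensional configuration with
$\{0\}\ne\cN\ne\cH$ and $\sigma(\cH,\cN)^2>\kappa$. Apply Lemma \ref{lem:const} with $M=1$,
and Lemma \ref{lem:any}, for small $\eps$. We may take $n_0=\dim\cH$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:2}(ii)]
Let $\cH=\R^{K\times K}$, with the rows as blocks. Let $\cN$ consist of the matrices whose
$i$th column is a multiple of $h^i=\one-\sqrt K\,e_i$ for every $i$. Given
$\theta\in(0,\infty)^K$, normalize $\sum_j\theta_j=1$ and choose $i$ with $K\theta_i\le1$.
Let $v$ have $i$th column $\one$ and all other columns zero, so that $\|v\|_\infty=1$.
The $i$th column of $G_\theta v$ is $\one-\tau h^i$, where
$$\tau=\frac{\sum_j\theta_jh^i_j}{\sum_j\theta_j(h^i_j)^2}
=\frac{1-\sqrt K\,\theta_i}{1-2\sqrt K\,\theta_i+K\theta_i}\ge\frac12 .$$
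Its $i$th entry is $1+\tau(\sqrt K-1)\ge(1+\sqrt K)/2$. Thus
$\|G_\theta\|_\infty\ge(1+\sqrt K)/2$ for all $\theta$, and Lemma \ref{lem:const} applies.
\end{proof}

\begin{remark}
The adjoints of the selections are exactly the projections onto $\cN^\perp$, and the dual
norm of $\|\cdot\|_\infty$ is $\sum_i|v_i|$. We have therefore also computed the supremum of
the relative projection constants of closed subspaces of $\ell_1$-sums of $K$ real Hilbert
spaces. It is $2/\sqrt3$ for $K=2$, $3/\sqrt5$ for $K=3$, and $(1+\sqrt K)/2$ for $K\ge4$.
\end{remark}

\section{Proofs of Theorems \ref{thm:3} and \ref{thm:4}}

The first proof uses the energy increment argument that Christiano, Kelner, M\k{a}dry,
Spielman, and Teng \cite{CKMST} developed for electrical flows.

\begin{proof}[\bf Proof of Theorem \ref{thm:3}(i)]
Let $g=\min\{K,\lceil\ell/2\rceil\}$. Split $\{0,\ldots,k\}$ into $g$ nonempty groups of size
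at most $\lceil K/g\rceil$, and let $I_a$ be the average of $J_i/c_i$ over the $a$th group.
Fix $z\in\cD$. For a vector $\theta$ of $g$ positive integers, let $u_\theta$ minimize
$I_\theta=\sum_a\theta_aI_a$ on $\cU(z)$, and let $\mu(\theta)$ be the minimum.
The map $z\mapsto u_\theta$ is a Riccati law, and $0\le\mu(\theta)\le\sum_a\theta_a$.

Write $u\in\cU(z)$ as $u_\theta+h$ with $h\in\cU(0)$. By optimality of $u_\theta$,
$$I_\theta(z;u)=\mu(\theta)+I_\theta(0;h)\ge\mu(\theta)+I_a(0;h).$$
Since $I_a(z;u_\theta)\le2I_a(z;u)+2I_a(0;h)$, it follows that
$$\mu(\theta+e_a)\ge\mu(\theta)+\tfrac12I_a(z;u_\theta).$$
Start from $\theta=(1,\ldots,1)$. As long as $I_a(z;u_\theta)>4$ for some $a$, increase one
such $\theta_a$ by $1$. After $j\ge1$ steps we have $2j<\mu(\theta)\le g+j$, so $j\le g-1$.
The process thus stops at a vector with $\sum_a\theta_a\le2g-1$, and there
$$J_i(z;u_\theta)/c_i\le4\lceil K/g\rceil\le4\lceil2K/\ell\rceil,\qquad0\le i\le k .$$
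The number of such vectors is $\binom{2g-1}{g}\le2^{2g-2}\le2^{\ell-1}\le M$.
Take the corresponding laws, with repetitions if necessary.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:3}(ii)]
Let $d=2MK^2$. Let $\cH$ consist of the arrays $v=(v_{ij})$, $0\le i,j\le k$, $i\ne j$, with
entries in $\R^d$ and blocks $v_i=(v_{ij})_j$. For each unordered pair $e=\{i,j\}$ put
$\zeta_e=v_{ij}+v_{ji}$. Let $\cN$ be the subspace on which all $\zeta_e$ vanish.
By Lemma \ref{lem:const} it suffices to find, for any selections $G^1,\ldots,G^M$, an array
$v$ with $\|v\|_\infty\le1$ and $\|G^av\|_\infty^2\ge k/(8\ell)$ for all $a$.

A selection depends only on the sums $\zeta_e$ and preserves them. So there are $d\times d$
matrices $G^a_{ij,f}$ such that
$$(G^av)_{ij}=\sum_fG^a_{ij,f}\,\zeta_f,\qquad G^a_{ij,e}+G^a_{ji,e}=I\quad\text{for }e=\{i,j\}.$$
Choose unit vectors $w_e\in\R^d$, one after another, so that
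\begin{equation}\label{cross}
\langle G^a_{ij,f}w_f,\,w_{\{i,j\}}\rangle=0\qquad\text{for all }a,\ i\ne j,\ f\ne\{i,j\}.
\end{equation}
This is possible because each new vector is subject to at most $4M\binom K2<d$ homogeneous
linear conditions. For $e=\{i,j\}$ put $\alpha^a_{ij}=\langle G^a_{ij,e}w_e,w_e\rangle$.
Then $\alpha^a_{ij}+\alpha^a_{ji}=1$, and so $(\alpha^a_{ij})^2+(\alpha^a_{ji})^2\ge1/2$.

Call $i$ {\it heavy} for $a$ if $\sum_{j\ne i}(\alpha^a_{ij})^2\ge k/8$. If $q\ge1$ indices
are not heavy for $a$, then $qk/8>\frac12\binom q2$, which gives $q\le K/2$. So at least half
of the indices are heavy for each $a$. By counting, for any set of values of $a$, some index
is heavy for at least half of them. Since $M<2^\ell$, a greedy choice gives a set $S$ of at
most $\ell$ indices that contains a heavy index for every $a$.

Write each pair $e$ that meets $S$ in one way as $\{i,j\}$ with $i\in S$, and put
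$v_{ji}=\ell^{-1/2}w_e$. Let all other entries of $v$ be zero. Each block has at most $\ell$
nonzero entries, so $\|v\|_\infty\le1$. Moreover $\zeta_e=\ell^{-1/2}w_e$ if $e$ meets $S$,
and $\zeta_e=0$ otherwise. If $i\in S$ is heavy for $a$, then \eqref{cross} yields
$$|(G^av)_i|^2\ge\sum_{j\ne i}\langle(G^av)_{ij},w_{\{i,j\}}\rangle^2
=\frac1\ell\sum_{j\ne i}(\alpha^a_{ij})^2\ge\frac k{8\ell},$$
as required.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:4}]
Let $\mathcal E$ be the range of $\cT$, with the norm $\|\cdot\|_\infty$. It contains $\cN$
with codimension at most $2n$, so it is closed in $\cH$ and reflexive. The annihilator of
$\cN$ in $\mathcal E^*$ has dimension at most $2n$, and is therefore the range of a projection
of norm at most $\Lambda_{2n}$. The adjoint $G$ of this projection is a projection on
$\mathcal E$ with kernel $\cN$. The proof of Lemma \ref{lem:law} uses $G$ only on $\mathcal E$,
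and gives $\rho(L)\le\Lambda_{2n}^2$.

For the converse let $n=1$. We may assume $A=0$ and, by repeating a constraint, $k=2$.
Fix $0<t_1<t_2<T$. In the notation of the proof of Lemma \ref{lem:any}, choose $R$ with
$\Gamma_{[0,t_1]}=\Gamma_{[t_2,T]}=1$ and $\Gamma_{[t_1,t_2]}=\eps$. Let $q_1,q_2,q_3$ be the
energies spent on the three consecutive intervals, and put
$$J_0=\frac1{t_2-t_1}\int_{t_1}^{t_2}X^2ds+q_2+\eps(q_1+q_3),\qquad J_1=q_1,\qquad J_2=q_3,$$
with $c_0=1+2\eps$ and $c_1=c_2=1$. The pairs $(2,2)$, $(2,0)$ and $(0,2)$ belong to $\cD$:
in each case move to $1$, rest there on $[t_1,t_2]$, and move to the target.

For a linear law we have $X(t_1)=ax+by$ with constants $a,b$. Put $\omega=\sqrt{c_0\rho(L)}$.
For $z\in\cD$, \eqref{CS} gives $|X(s)-X(t_1)|\le\sqrt\eps\,\omega$ on $[t_1,t_2]$.
Using $J_0$ at $(2,2)$, $J_1$ at $(2,0)$ and $J_2$ at $(0,2)$, we obtain
$$2a+2b\le(1+\sqrt\eps)\,\omega,\qquad2-2a\le\omega,\qquad2-2b\le(1+\sqrt\eps)\,\omega .$$
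Adding gives $4\le(3+2\sqrt\eps)\,\omega$. Hence $\rho(L)>\kappa$ for every $L$ if $\eps$
is small.
\end{proof}

\section{Examples}

The first example applies the explicit laws to the data of \cite[Example 7.2]{Sun}, with the
end-points now arbitrary.

\begin{example}
Let $\dot X=X+u$ on $[0,1]$, and
$$J_0=\int_0^1(15X^2+u^2)\,ds,\qquad J_1=\int_0^1u^2ds,\qquad c_0=6,\quad c_1=3 .$$
The Euler--Lagrange equation gives $L_\lambda z=\dot X_\lambda-X_\lambda$, where
$$X_\lambda(s)=\frac{x\sinh(\nu(1-s))+y\sinh(\nu s)}{\sinh\nu},\qquad
\nu=\sqrt{\frac{16+\lambda}{1+\lambda}} .$$
Suppose that $x$ can be steered to $y$ with $J_0\le6$ and $J_1\le3$. Bryson's rule selects
$\lambda=2$, and Theorem \ref{thm:2}(i) guarantees $J_0<8.75$ and $J_1<4.38$. Averaging over
$\lambda=6\sin^2\varphi$ guarantees $J_0\le8$ and $J_1\le4$. Neither law requires an
optimization over $\lambda$.
\end{example}

The lower bounds of Section 6 use either redundant inputs or time-varying weights.
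The second example approaches $\kappa_3=9/4$ with one input and constant coefficients.

\begin{example}
Consider $K$ almost identical plants driven by a common input:
$$\dot X_i=-\mu_iX_i+u,\qquad J_i=\int_0^T(2X_i^2+\eps u^2)\,ds,\qquad c_i=1+\delta,
\qquad0\le i\le k .$$
The numbers $\mu_i\in[1,1+\delta]$ are distinct, so (H2) holds.

Fix $\delta>0$. For large $T$ and then small $\eps$, the pairs $(2e_j,0)$ and $(\one/\delta,0)$
belong to $\cD$. Indeed, a short pulse of mass $-1$ moves $2e_j$ arbitrarily close to
$2e_j-\one$, and one of mass $-1/\delta$ moves $\one/\delta$ arbitrarily close to $0$.
The state cost during the pulse is arbitrarily small. Free decay from $2e_j-\one$ contributes
at most $1$ to each $J_i$. Steering to $0$ during $[T-1,T]$ contributes $O(e^{-2T})$,
uniformly for $\eps\le1$. Finally, a small $\eps$ makes the control cost negligible.

Let $L$ be a linear law and $\omega=\sqrt{(1+\delta)\rho(L)}$, and write
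$\|f\|^2=2\int_0^Tf^2ds$. Let $X^j$ be the trajectory for $(2e_j,0)$, so that
$\|X^j_i\|\le\omega$. By linearity, $\sum_jX^j$ is $2\delta$ times the trajectory for
$(\one/\delta,0)$, whence $\|\sum_jX^j_0\|\le2\delta\omega$. For $j\ge1$, the difference
$D=X^j_j-X^j_0$ satisfies
$$\dot D=-D-(\mu_j-1)X^j_j+(\mu_0-1)X^j_0,\qquad D(0)=2 .$$
Young's convolution inequality gives $\|D-2e^{-s}\|\le2\delta\omega$. Summing over $j$,
we get
$$2k\sqrt{1-e^{-2T}}\le\Big\|\sum_{j=0}^kX^j_j\Big\|+\Big\|\sum_{j=0}^kX^j_0\Big\|
+2k\delta\omega\le K(1+2\delta)\,\omega .$$
The resulting lower bound on $\rho(L)$ tends to $4k^2/K^2$ as $\delta\to0$ and $T\to\infty$.
For four plants this limit is $9/4$.
\end{example}

\section{Conclusions}

For LQ problems with fixed end-points and $k$ convex integral quadratic constraints, we have
found the exact worst-case price of using one linear law. From three constraints on, the
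feedback of \cite{Sun} with the weights of Bryson's rule already has the best possible
guarantee. With one or two constraints, operator weights give a strictly better one.
Storing $M$ laws reduces the price only to order $1+k/\log(2M)$.

Two questions remain open. The optimal laws for $k=1,2$ are linear in the initial state and
the target, but we have not shown that they can be generated by a static feedback of the
current state and the target. Also, we have not determined the exact price for single-input
problems with constant coefficients when $k\ne3$.

\end{document}
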